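# Optimal Power Leakage for Beamspace MIMO Systems with Passive Beamforming Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lens antenna array lets a millimeter-wave base station work with a few selected beams. However, the lens acts as a discrete Fourier transform (DFT), and an off-grid path leaks a fraction of order $1/V$ of its power outside its $V$ strongest beams. This leakage causes the error floor of support-based channel estimation. We determine how far it can be reduced by *any* fixed passive network with any number of ports. For linear arrays, we find the minimum number of selected beams up to absolute constants, jointly in the array size, the number of paths, the leakage $\varepsilon$ and the insertion loss. A large lossless array needs $\Theta(\ln^2(1/\varepsilon))$ beams per path, and an explicit unitary network attains this order. For planar arrays, the answer depends on the shape of the aperture. It is $\Theta(\ln^4(1/\varepsilon))$ for convex polygons and $\Theta(\varepsilon^{-1/2})$ for the disk, and every convex aperture lies between these extremes.

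**Index Terms**—Beamspace MIMO, lens antenna array, power leakage, beam selection, uncertainty principle.

## I. Introduction

Millimeter-wave base stations have far more antennas than radio-frequency chains. Beamspace MIMO bridges this gap with a fixed passive device, usually a lens acting as a spatial DFT, followed by the selection of a few output beams [2]. The architecture works to the extent that a path from an arbitrary direction excites few beams. Gao, Dai, Han, I and Wang quantified this for the DFT [1, Lemma 2]. Eight beams hold about 95% of the power, but the remainder decays only as $1/V$. They identify this remainder as the reason why their support detection (SD) estimator and its competitors stop improving at high signal-to-noise ratio (SNR).

Several remedies are known. Leaked beams can be recombined with additional phase shifters [3]. The aperture can be tapered [4], at a cost in power. Classical limits for lossless multibeam antennas [5], [6] show that their patterns must be orthogonal, which restricts the sidelobes of equally spaced copies of one pattern. In digital processing, one can use redundant dictionaries [7], gridless estimation [8] or numerically optimized bases [9]. Taner and Studer [10] asked whether the DFT is the best unitary beamspace transform. They proved a local optimality property for an $\ell^4$ criterion, which is governed by the largest entries rather than by the tail.

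The closest results come from harmonic analysis. Israel [11] studied prolate eigenvalues with a boundary-adapted local cosine basis. For a continuous linear aperture, his decay estimates yield $O_\eta(\ln^{2+\eta}(1/\varepsilon))$ beams for each $\eta>0$. Related frames on the disk are built in [12]. To our knowledge, the optimal order has not been determined for any aperture, since no matching converse for arbitrary networks was available.

The contributions of this paper are as follows.

1) For linear arrays, we determine the order of the minimum number of beams in all four parameters (Theorem 1). The converse covers every passive network and every selection rule. The matching network is a DFT followed by a multiwavelet transform of the type introduced by Alpert and coauthors [13], [14].

2) We deduce the lowest error floor of estimators that retain $V$ beams. For $L$ paths and a large array it is $\exp(-\Theta(\sqrt{V/L}))$, and it can be reached with the 1-bit combiners of [1] (Corollary 1).

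3) For every convex planar aperture, we relate the number of beams to the approximation of the aperture by inscribed polygons (Theorem 2). The best possible leakage is $\exp(-\Theta(V^{1/4}))$ for a rectangle but $\Theta(V^{-2})$ for a disk.

Section II gives the model. Sections III and IV treat linear and planar arrays. Section V gives a numerical example, and Section VI concludes.

*Notation*: $\mathbb T=\mathbb R/\mathbb Z$ and $j=\sqrt{-1}$. Lebesgue measure is $|\cdot|$, cardinality is $\mathrm{Card}$, and $\hat w(\xi)=\int w(x)e^{-j2\pi x\cdot\xi}dx$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Throughout, $\Lambda=\ln(1/\varepsilon)$ and $1/0=\infty$.

## II. System Model

### A. Passive networks and beam selection

As in [1], the channel of a uniform linear array with $N$ antennas is a sum of plane waves:
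$$\mathbf h=\frac1{\sqrt L}\sum_{i=1}^L\beta_i\,\mathbf a(\psi_i),\qquad \mathbf a(\psi)=\frac1{\sqrt N}\big[e^{j2\pi m\psi}\big]_{m=0}^{N-1}.\tag{1}$$
We take the gains $\beta_i\sim\mathcal{CN}(0,1)$ and the directions $\psi_i$ uniform on $\mathbb T$, all independent.

A *passive network* is a matrix $\mathbf B\in\mathbb C^{M\times N}$ of operator norm at most one, where $M$ is arbitrary. It is *lossless* if $\mathbf B^H\mathbf B=\mathbf I_N$. The network is fixed in advance, and the beamspace channel is $\tilde{\mathbf h}=\mathbf B\mathbf h$. The set $\mathcal S$ of selected ports, or beams, may depend on the channel in any measurable way, possibly with randomization. Define
$$\text{leakage}=\mathbb E\sum_{n\notin\mathcal S}|\tilde h_n|^2,\qquad \text{insertion loss}=1-\mathbb E\|\tilde{\mathbf h}\|_2^2=1-\frac{\|\mathbf B\|_F^2}{N}.\tag{2}$$
Let $V^*(N,L,\varepsilon,\delta)$ be the least $V$ for which some passive network and some selection with $\mathrm{Card}(\mathcal S)\le V$ have leakage at most $\varepsilon$ and insertion loss at most $\delta$.

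### B. The DFT lens

Up to phase and indexing conventions, the lens is the matrix $\mathbf U$ with entries $N^{-1/2}e^{-j2\pi nm/N}$. Put $z(\psi)=e^{-j2\pi\psi}$, $z_n=z(n/N)$ and $d_n=N\,\mathrm{dist}_{\mathbb T}(\psi,n/N)$. Summing a geometric series shows that $\tilde{\mathbf c}=\mathbf U\mathbf a(\psi)$ satisfies
$$\tilde c_n=\frac{\gamma(\psi)}{z(\psi)-z_n}\quad(d_n>0),\qquad |\tilde c_n|\le\min\Big\{1,\frac1{2d_n}\Big\},\tag{3}$$
where $\gamma(\psi)$ does not depend on $n$. Halfway between two grid points, $|\tilde c_n|\ge1/(\pi d_n)$. This gives the worst-case leakage of order $1/V$ for $V\le N/2$.

## III. Optimal Leakage for Linear Arrays

We state the result first, and then give the construction, the converse and the consequence for channel estimation.

**Theorem 1.** *For all $1\le L\le N$, $0<\varepsilon\le1/50$ and $0\le\delta\le1/2$,*
$$V^*(N,L,\varepsilon,\delta)\asymp\min\left\{N,\;L\Lambda\,\ln\left(2+\min\Big\{\frac N{L\Lambda},\frac1\varepsilon,\frac1\delta\Big\}\right)\right\}.\tag{4}$$
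*The upper bound is attained by an $N\times N$ unitary matrix depending only on $N$ and $\varepsilon$, with some rows deleted if $\delta>0$. Its leakage guarantee holds for every fixed choice of directions. The lower bound holds even if only $\mathbb E\,\mathrm{Card}(\mathcal S)\le V$ is required.*

Thus, for $V\ge CL$ and large $N$, the best lossless leakage is $\exp(-\Theta(\sqrt{V/L}))$. The exponential decay familiar from tapering requires an insertion loss bounded away from zero. Reducing that loss to $\delta\ge\varepsilon$ multiplies the number of beams by a factor of order $\ln(1/\delta)$.

### A. A multiscale beamforming network

By (3), the DFT output is a Cauchy kernel in $z_n$. Away from $\psi$ it is locally close to a polynomial, a fact also used in multipole algorithms for nonuniform Fourier transforms [15]. We therefore follow the DFT by a transform that annihilates local polynomials, as in [14].

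Fix an integer $p\ge2$. The *arcs of depth $k$* are the sets $[i2^{-k},(i+1)2^{-k})\subset\mathbb T$. Put $D_k=N2^{-k}$, and let $k_0$ be the least $k\ge0$ with $D_k\le p$. For an arc $I$, let $\mathcal P_I\subset\mathbb C^N$ consist of the vectors equal to $q(z_n)$ for $n/N\in I$ and zero elsewhere, where $q$ is a polynomial of degree less than $p$.

An arc of depth $k_0$ contains at most $p$ grid points, so $\mathcal P_I$ contains all vectors supported on it. An arc $I$ of smaller depth has $\dim\mathcal P_I=p$. If $I',I''$ are its halves, then
$$\mathcal W_I=(\mathcal P_{I'}\oplus\mathcal P_{I''})\ominus\mathcal P_I$$
has dimension at most $p$. With $\mathcal E_k=\bigoplus_{\mathrm{depth}(I)=k}\mathcal P_I$, we obtain orthogonal decompositions
$$\mathbb C^N=\mathcal E_k\oplus\bigoplus_{k\le\mathrm{depth}(I)<k_0}\mathcal W_I,\qquad0\le k\le k_0.\tag{5}$$
At each depth, call the arc containing $\psi$ and its neighbors *near*, and call the other arcs *far*.

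> **Algorithm 1: Multiscale network and beam selection.**
>
> **Input:** $N$, the order $p$, a number of levels $J\ge1$, and a direction $\psi$.
>
> 1. Choose orthonormal bases of $\mathcal E_0$ and of all the $\mathcal W_I$, independently of $\psi$. Let $\mathbf T_p$ be the unitary matrix that computes coordinates in these bases, and set $\mathbf B_p=\mathbf T_p\mathbf U$.
> 2. Select the ports of $\mathcal W_I$ for every near arc with $k_0-J\le\mathrm{depth}(I)<k_0$.
> 3. If $J\ge k_0$, also select the ports of $\mathcal E_0$.
>
> **Output:** $\mathbf B_p$ and a set $\mathcal S_J(\psi)$ of at most $3pJ+p$ ports.

By (5), every unselected port belongs to a far $\mathcal W_I$ or, when $J<k_0$, to $\mathcal E_{k_0-J}$. The next lemma bounds both contributions.

**Lemma 1.** *Let $\rho=\sqrt2-1$. For every $\psi$, the total power of $\tilde{\mathbf c}$ in the far spaces $\mathcal W_I$ is at most*
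$$\frac{2\rho^{2p}}{2p-1}.\tag{6}$$
*If $1\le J<k_0$, its power in $\mathcal E_{k_0-J}$ is at most*
$$Cp\,(J+\ln p)^2\,2^{-J}.\tag{7}$$

*Proof:* Let $I$ be a far arc of depth $k$, so that $k\ge2$. Let $z_*$ be the value of $z$ at its center, and put $\vartheta=\pi2^{-k-1}\le\pi/8$. For $n/N\in I$, the ratio $r_n=(z_n-z_*)/(z(\psi)-z_*)$ satisfies
$$|r_n|\le\frac{\sin\vartheta}{\sin3\vartheta}=\frac1{3-4\sin^2\vartheta}\le\rho.$$
By (3), $(1-r_n^p)\tilde c_n$ is a polynomial in $z_n$ of degree less than $p$. Since $\mathcal W_I\perp\mathcal P_I$, the power in $\mathcal W_I$ is at most $\rho^{2p}\sum_{n/N\in I}|\tilde c_n|^2$.

Grid points in far arcs of depth $k$ have $d_n\ge D_k$. Their total power is therefore at most
$$2\sum_{i\ge0}\frac1{4(D_k+i)^2}\le\frac1{2D_k-1}.$$
Summing over $k<k_0$ and using $D_k>p2^{k_0-1-k}$ gives (6).

For (7), let $I$ have depth $k=k_0-J\ge1$, and write $D=D_k\in(p2^{J-1},p2^J]$. Videnskii's inequality [16, Sec. 5.1] states that a trigonometric polynomial $\tau$ of degree at most $p$ satisfies $\max|\tau'|\le2p^2\cot(\omega/2)\max|\tau|$ on $[-\omega,\omega]$, provided that $4p^2>3\tan^2(\omega/2)+1$. Apply it to $\tau=|q|^2$ with $\omega=\pi2^{-k}\le\pi/2$. It follows that $|q|^2$ is at least half its maximum over $I$ on a subarc of relative length $1/(16p^2)$.

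If $D\ge32p^2$, this subarc contains at least $D/(32p^2)$ grid points. Hence every unit vector $\mathbf v\in\mathcal P_I$ has $\|\mathbf v\|_\infty^2\le64p^2/D$. The same bound is trivial if $D<32p^2$. The power in $\mathcal P_I$ is thus at most
$$\frac{64p^2}{D}\Big(\sum_{n/N\in I}|\tilde c_n|\Big)^2.$$
By (3), the inner sum is at most $C\ln(2+D)$ for a near arc. It is at most $1/i$ for an arc separated from the one containing $\psi$ by $i\ge1$ arcs. Summing over $I$ proves (7). ∎

*Proof of the upper bound in Theorem 1:* Take $p=\lceil\Lambda\rceil$, so that (6) is at most $\varepsilon/2$, and select $\mathcal S=\bigcup_i\mathcal S_J(\psi_i)$. This set does not depend on the gains. Given the directions, the leakage is therefore the average of the $L$ single-path leakages. There are three useful choices of $J$.

(a) Take $J\ge k_0$. At depth $k$, at most $\min\{2^k,3L\}$ arcs are used. Hence $\mathrm{Card}(\mathcal S)\le CpL\ln(2+N/(pL))$.

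(b) Take $J=\lceil C\Lambda\rceil$, so that (7) is at most $\varepsilon/2$. Then $\mathrm{Card}(\mathcal S)\le CL\Lambda^2$.

(c) If $\delta>0$, take $J=\lceil\log_2(2/\delta)\rceil$. If $J<k_0$, delete the ports that span $\mathcal E_{k_0-J}$. There are $pN/D_{k_0-J}\le\delta N$ of them, so the insertion loss is at most $\delta$. Only (6) contributes to the leakage, and $\mathrm{Card}(\mathcal S)\le CL\Lambda\ln(2+1/\delta)$.

The best of these choices, together with $\mathrm{Card}(\mathcal S)\le N$, gives the upper bound in (4). ∎

### B. A converse for all passive networks

A network with little loss must collect the power that arrives near the edge of the array. We show that a port collecting power within $x$ antennas of the edge must be selected on a set of directions of measure about $\Lambda/x$. About $x$ such ports are needed, so each dyadic scale of $x$ costs about $\Lambda$ beams.

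Define $\Psi(0)=0$ and, for $\theta>0$,
$$\Psi(\theta)=\min\{1,e^{1-1/(2\theta)}\},\qquad\text{so that}\quad\int_0^\infty\Psi(\kappa x)\,\frac{dx}{x^2}=4\kappa.\tag{8}$$
The following lemma is a weighted form of the classical two-constants argument; see [17]. It assumes nothing about the shape of the set $A$. We include $d=2$ for later use.

**Lemma 2.** *Let $d\in\{1,2\}$. Let $(b_m)$ be finitely supported on $\mathbb Z^d$ with $\sum|b_m|^2\le1$, and put $f(\psi)=\sum b_me^{j2\pi m\cdot\psi}$. Let $\lambda_1,\dots,\lambda_d$ be affine functions with gradients $\nu_i$ that are nonnegative on the support of $b$. Let $\alpha>0$, and let the $X_i$ be independent standard Cauchy variables. Suppose that $\xi=\frac\alpha{8\pi}\sum X_i\nu_i$, reduced modulo $\mathbb Z^d$, has density at most $H$. Then every measurable $A\subset\mathbb T^d$ satisfies*
$$\sum_{m:\,\sum_i\lambda_i(m)\le1}|b_m|^2\le e^\alpha\int_{A^c}|f|^2+\Psi(H|A|)^\alpha.\tag{9}$$

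*Proof:* Put $\theta=H|A|$. The claim is trivial unless $0<\theta<1/2$. Define
$$F_\psi(\zeta)=\sum_mb_me^{j2\pi m\cdot\psi}\exp\Big(\frac{j\alpha}4\sum_i\zeta_i\lambda_i(m)\Big).$$
This entire function is bounded where all $\operatorname{Im}\zeta_i\ge0$, and $|F_\psi(X)|=|f(\psi+\xi)|$. The standard Cauchy law is the harmonic measure of the upper half-plane at $j$. Subharmonicity in each variable therefore gives
$$\ln|F_\psi(j,\dots,j)|^2\le\mathbb E\ln|f(\psi+\xi)|^2.$$

Let $g=e^\alpha$ on $A^c$ and $g=\Psi(\theta)^\alpha=e^{\alpha-\alpha/(2\theta)}$ on $A$. Since $\Pr(\psi+\xi\in A)\le\theta$, we have $\mathbb E\ln g(\psi+\xi)\ge\alpha/2$. By Jensen's inequality,
$$e^{\alpha/2}|F_\psi(j,\dots,j)|^2\le\mathbb E\big[(g|f|^2)(\psi+\xi)\big].$$
Integrate over $\psi$. By Parseval's identity, the left side becomes $\sum_m|b_m|^2\exp\big(\frac\alpha2(1-\sum_i\lambda_i(m))\big)$. The right side becomes $\int g|f|^2$, and (9) follows. ∎

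With several paths, the selection depends on all of them jointly. The next lemma reduces this to a set of single directions.

**Lemma 3.** *Let $f$ be continuous on $\mathbb T$, let $Y=L^{-1/2}\sum_i\beta_if(\psi_i)$, and let $\mathcal G$ be any event of probability $u\le1/22$. There is a set $A\subset\mathbb T$ with $|A|=11u/L$ and*
$$\int_{A^c}|f|^2\le22\,\mathbb E\big[|Y|^2\mathbf 1_{\mathcal G^c}\big].$$

*Proof:* Choose $A$ of this measure and $\tau\ge0$ such that $|f|^2\ge\tau$ on $A$ and $|f|^2\le\tau$ off $A$. Let $\ell=\int_{A^c}|f|^2$, which we may assume positive. Put
$$Z=\sum_i\min\{|f(\psi_i)|^2,\tau\},\qquad\mu=\mathbb EZ=L\ell+11u\tau,\qquad t=\max\{\tau,L\ell\}.$$
Then $\mu\le2t$ and $\mathbb EZ^2\le\mu^2+\tau\mu\le3t\mu$. By the Cauchy–Schwarz inequality,
$$\mathbb E\min\{Z,t\}\ge\mathbb E\frac{tZ}{Z+t}\ge\frac{t\mu^2}{\mathbb E[Z(Z+t)]}\ge\frac\mu4.$$
Given the directions, $L|Y|^2$ is exponential with mean at least $Z$, so it is at least $Z$ with probability at least $1/e$. Thus $\mathbb E\min\{L|Y|^2,t\}\ge\mu/(4e)\ge\mu/11$. Consequently,
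$$L\,\mathbb E\big[|Y|^2\mathbf 1_{\mathcal G^c}\big]\ge\frac\mu{11}-ut\ge\frac{L\ell}{11}+u\tau-u(\tau+L\ell)\ge\frac{L\ell}{22}.\qquad∎$$

*Proof of the lower bound in Theorem 1:* Let $f_n(\psi)=\sum_mB_{n,m}e^{j2\pi m\psi}$ and $u_n=\Pr(n\in\mathcal S)$. By passivity, every row and every column of $\mathbf B$ has norm at most one.

If $u_n\le1/22$, apply Lemma 3 to $f_n$ and the event $\{n\in\mathcal S\}$ to obtain a set $A_n$, and put $\ell_n=\int_{A_n^c}|f_n|^2$. Otherwise call port $n$ *heavy* and put $\ell_n=0$. Then
$$\sum_nu_n\le V,\qquad\sum_n\ell_n\le22N\varepsilon.\tag{10}$$

Since $|f_n|^2\le N$, row $n$ has squared norm at most $\ell_n+22Nu_n/L$. This also holds for heavy ports. Summing over $n$ gives $N/2\le22N\varepsilon+22NV/L$, so $V\ge L/400$. This proves the lower bound when $\varepsilon>10^{-5}$ or $L>N/2$.

In the remaining case, set $\alpha=\min\{\Lambda/2,N/(2L)\}\ge1$. For $L\alpha\le x\le N$, apply Lemma 2 with $\lambda_1(m)=m/x$. The periodization of a unimodal density is at most its maximum plus one, so we may take $H=9x/\alpha\ge1+8x/\alpha$. This gives
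$$\sum_{m\le x}|B_{n,m}|^2\le e^\alpha\ell_n+\Psi\Big(\frac{99u_nx}{L\alpha}\Big).\tag{11}$$
For heavy ports the last term equals one, so (11) holds for all $n$.

The squared column norms are at most one and sum to at least $(1-\delta)N$. Hence the left sides of (11) sum to at least $x-\delta N$. Also, $e^\alpha\sum_n\ell_n\le22N\sqrt\varepsilon$ by (10). Put
$$x_0=\max\{L\alpha,\ \tfrac43\delta N,\ 176N\sqrt\varepsilon\}\le\tfrac23N.$$
For $x_0\le x\le N$, we obtain $\sum_n\Psi(99u_nx/(L\alpha))\ge x/8$. Divide by $x^2$, integrate over $[x_0,N]$, and use (8) and (10):
$$V\ge\frac{L\alpha}{3168}\ln\frac N{x_0}.\tag{12}$$

If $N\le L\Lambda$, then $L\alpha=N/2$ and (12) gives $V\ge cN$. Otherwise $\alpha=\Lambda/2$ and
$$\frac N{x_0}=\min\Big\{\frac{2N}{L\Lambda},\frac3{4\delta},\frac1{176\sqrt\varepsilon}\Big\}\ge\frac32,$$
whose logarithm is comparable to the logarithm in (4). ∎

### C. The error floor of beamspace channel estimation

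In [1], $Q$ pilots give a measurement $\mathbf z=\mathbf W\tilde{\mathbf h}+\mathbf n$, where the combiner $\mathbf W\in\{\pm Q^{-1/2}\}^{Q\times N}$ is realized by 1-bit phase shifters. Behind a lossless network, the normalized mean square error (NMSE) of an estimate $\tilde{\mathbf h}^{\rm e}$ is $\mathbb E\|\tilde{\mathbf h}^{\rm e}-\tilde{\mathbf h}\|_2^2$.

**Corollary 1.** *Let $V^*=V^*(N,L,\varepsilon,0)$, whose order is given by (4).*

*(a) Behind any lossless network, every estimator whose output has fewer than $V^*$ nonzero entries has NMSE greater than $\varepsilon$, at every pilot length and SNR.*

*(b) Behind $\mathbf B_{\lceil\Lambda\rceil}$, there is $V\le CV^*$ such that, for $Q\ge CV\ln(eN/V)$, some 1-bit combiner and a polynomial-time estimator with $V$-sparse output achieve NMSE at most $C(\varepsilon+\mathbb E\|\mathbf n\|_2^2)$.*

*Proof:* For (a), use the support of the estimate as $\mathcal S$. The NMSE is at least the resulting leakage.

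For (b), take $V\le N$ and $\mathcal S$ from the proof of the upper bound. With probability at least $3/4$, a random sign matrix $\mathbf W$ has restricted isometry constant at most $0.1$ on $4V$-sparse vectors [18]. By Markov's inequality, with probability at least $1/2$ it also satisfies $\mathbb E_{\mathbf h}\|\mathbf W\tilde{\mathbf h}_{\mathcal S^c}\|_2^2\le2\varepsilon$. Fix a matrix with both properties.

Under the first property, $k$ iterations of CoSaMP on $\mathbf W\mathbf x+\mathbf e$, with $\mathbf x$ being $V$-sparse, return a $V$-sparse vector within $2^{-k}\|\mathbf x\|_2+C\|\mathbf e\|_2$ of $\mathbf x$ [19]. Take $\mathbf x=\tilde{\mathbf h}_{\mathcal S}$, $\mathbf e=\mathbf W\tilde{\mathbf h}_{\mathcal S^c}+\mathbf n$ and $k=\lceil\Lambda\rceil$. ∎

Gridless estimators do not have sparse output, so (a) does not apply to them. Theorem 1 still limits the power that any subsequent beam selection collects.

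### D. Complexity of the network

The matrix $\mathbf T_p$ factors along the tree of arcs. Each of the fewer than $2N/p$ arcs of depth less than $k_0$ contributes one unitary change of basis from $\mathcal P_{I'}\oplus\mathcal P_{I''}$ to $\mathcal P_I\oplus\mathcal W_I$, of size at most $2p$. The stage after the lens therefore needs $O(Np)=O(N\Lambda)$ fixed two-port rotations and phase shifts.

## IV. Optimal Leakage for Planar Arrays

Let $K\subset\mathbb R^2$ be a compact convex set with nonempty interior. Place $N$ antennas at the points of $\Omega_R=\mathbb Z^2\cap RK$, with steering vectors $\mathbf a(\psi)=N^{-1/2}[e^{j2\pi m\cdot\psi}]_{m\in\Omega_R}$ for $\psi\in\mathbb T^2$.

Let $V_{K,R}(\varepsilon)$ be the least $V$ for which some lossless network puts at least $1-\varepsilon$ of the power of every $\mathbf a(\psi)$ on $V$ ports. Let $m_K(\varepsilon)\ge3$ be the least number of vertices of a convex polygon in $K$ with area at least $(1-\varepsilon)|K|$.

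**Theorem 2.** *For every such $K$, every $0<\varepsilon\le1/2$ and all $R\ge R_0(K,\varepsilon)$,*
$$c\max\{\Lambda^4,\ m_K(C\varepsilon)\}\le V_{K,R}(\varepsilon)\le C\min\{\Lambda^4m_K(\varepsilon/2),\ \varepsilon^{-1/2}\}.\tag{13}$$
*The lower bounds hold even for leakage averaged over uniform $\psi$. In particular, the minimum number of beams is $\Theta(\Lambda^4)$ for each convex polygon and $\Theta(\varepsilon^{-1/2})$ for the disk.*

So, in order of growth, polygons are the best convex apertures and the disk is among the worst. For a rectangular array, the Kronecker product of two networks $\mathbf B_p$ attains $O(\Lambda^4)$ with exactly $N$ ports.

The theorem follows from three lemmas. Call $V$ *feasible* if, for arbitrarily large $R$, some lossless network and some selection of at most $V$ ports have average leakage at most $\varepsilon$.

**Lemma 4.** *Let $T$ be a triangle and $0<\eta\le1/2$. For all large $R$, some passive network on $\mathbb Z^2\cap RT$ delivers at least $1-\eta$ of the power of every steering vector to at most $C\ln^4(1/\eta)$ ports.*

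*Proof:* See Appendix A. ∎

**Lemma 5.** *Every feasible $V$ satisfies $V\ge c\Lambda^4$.*

*Proof:* See Appendix B. ∎

**Lemma 6.** *Every feasible $V$ satisfies $m_K(C\varepsilon)\le CV$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 2:* The lower bounds follow from Lemmas 5 and 6, since only finitely many integers $V$ have to be excluded.

For the upper bounds, cut a polygon in $K$ into triangles and apply Lemma 4 to each. The $O(R)$ antennas on common edges carry power $o(1)$ and may be assigned arbitrarily. The resulting passive network $\mathbf B$ becomes lossless when the rows of $(\mathbf I-\mathbf B^H\mathbf B)^{1/2}$ are appended. A polygon with $m_K(\varepsilon/2)$ vertices and the choice $\eta=\varepsilon/4$ give the first upper bound.

For the second, we use Sas's theorem [20]: $K$ contains an inscribed $n$-gon of area at least $|K|\frac n{2\pi}\sin\frac{2\pi}n$. For $i\ge2$, let $K_i$ be the convex hull of these polygons for $n=4,8,\dots,2^i$, and put $K_1=\emptyset$. Then $K_i$ has at most $2^{i+1}$ vertices and $|K\setminus K_i|\le C4^{-i}|K|$.

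For $2\le i\le J$, cut $K_i\setminus K_{i-1}$ into at most $C2^i$ triangles and use $\eta=8^{i-J-1}$ on each. The number of selected ports is at most
$$C\sum_{i=2}^J2^i(J+1-i)^4\le C2^J.$$
The missed power is at most $C4^{-J}+C\sum_{i=2}^J4^{-i}8^{i-J}+o(1)\le C4^{-J}$. Now take $2^J\asymp\varepsilon^{-1/2}$.

Finally, $m_K$ is bounded for a polygon. For the disk, regular polygons are optimal, so $m_K(\varepsilon)\asymp\varepsilon^{-1/2}$. ∎

## V. Numerical Example

Take $N=256$, as in [1], with one path and $J=k_0$. Depths $0$ and $1$ have only one and two arcs, so Algorithm 1 selects $3pk_0-2p$ ports. The table compares the worst-case DFT leakage from [1, Lemma 2] with the guarantee (6). The entries come from these formulas and are not simulations.

| $p$ | Selected beams | DFT, worst case | $\mathbf B_p$, upper bound |
|---|---|---|---|
| 2 | 38 | $1.0\times10^{-2}$ | $2.0\times10^{-2}$ |
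| 4 | 64 | $6.0\times10^{-3}$ | $2.5\times10^{-4}$ |
| 8 | 104 | $3.4\times10^{-3}$ | $1.1\times10^{-7}$ |

The guarantee offers no gain when a leakage of one percent is acceptable. The advantage appears at higher accuracy, where it is about 14 dB with 64 beams and 45 dB with 104 beams.

## VI. Conclusions

The $1/V$ leakage of a lens antenna array is a property of the DFT, and other lossless networks do much better. The true limit is set by the edge of the aperture. For one path and a large array, it is $\exp(-\Theta(\sqrt V))$ on a line, $\exp(-\Theta(V^{1/4}))$ on a convex polygon and $\Theta(V^{-2})$ on a disk.

These results concern ideal narrowband networks, and the sharp constants remain open. For a general convex aperture, the two sides of (13) can differ by logarithmic factors. Our networks for nonrectangular apertures use more than $N$ ports, and we have not shown that $N$ ports suffice.

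## Appendix A: Proof of Lemma 4

We resample the triangle, split it into three corners, and treat each corner as a square array. The interpolating function and the binomial filters are standard tools of wavelet theory [21]. All $o(1)$ terms are uniform in $\psi$ as $R\to\infty$.

*Resampling.* Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $RT$. Let $\Gamma$ be the shifted lattice on which all $n\lambda_i$ are integers, and let $\Delta=2|RT|/n^2$ be its cell area. Take $n=\lceil\kappa R\rceil$, with $\kappa=\kappa(T)$ so large that $\Delta\sum_{x\in\Gamma}|F(x)|^2=\|F\|_2^2$ whenever $\hat F$ is supported in $[-1,1]^2$.

Fix a Schwartz function $\phi$ with $\hat\phi$ supported in $(-1,1)^2$ and $\sum_{k\in\mathbb Z^2}|\hat\phi(\psi+k)|^2=1$. Its integer translates are orthonormal, so
$$(u_m)\mapsto\Big(\sqrt\Delta\sum_mu_m\phi(x-m)\Big)_{x\in\Gamma}$$
is an isometry. By Poisson summation, it sends the infinite plane wave $N^{-1/2}e^{j2\pi m\cdot\psi}$ to
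$$v(x)=\sqrt{\Delta/N}\sum_k\hat\phi(\psi+k)e^{j2\pi(\psi+k)\cdot x},$$
which has at most four nonzero terms. The image of $\mathbf a(\psi)$ differs from $v\mathbf 1_{RT}$ at $x$ by at most $C\sqrt{\Delta/N}\,(1+\mathrm{dist}(x,\partial(RT)))^{-3}$. This difference is $o(1)$ in norm. In particular, $\|v\mathbf 1_{RT}\|_2=1+o(1)$.

*Splitting.* Fix $p\ge2$ and put $r=66p$. Let $G(t)$ be the probability that a binomial variable with $r$ trials and success probability $\frac12(1+\sin(t-\frac14))$ exceeds $r/2$. This is a trigonometric polynomial of degree at most $r$ with values in $[0,1]$. By the Fejér–Riesz theorem, $G=|P_1|^2$ and $1-G=|P_0|^2$, where $P_0,P_1$ are polynomials in $e^{jt}$ of degree at most $r$. Hoeffding's inequality gives $|P_1|\le e^{-p}$ on $[-1,0]$ and $|P_0|\le e^{-p}$ on $[\frac12,1]$. Put
$$\chi_1=P_1(\lambda_1),\qquad\chi_2=P_0(\lambda_1)P_1(\lambda_2),\qquad\chi_3=P_0(\lambda_1)P_0(\lambda_2).$$
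Then $\sum_i|\chi_i|^2=1$.

Let $\Pi_i\supset RT$ be the parallelogram on which the two coordinates other than $\lambda_i$ lie in $[0,1]$. On $\Pi_i\setminus RT$ we have $-1\le\lambda_i<0$, and hence $|\chi_i|\le e^{-p}$. For $i=3$, this holds because $\lambda_1$ or $\lambda_2$ exceeds $1/2$. The map $u\mapsto(\chi_iu|_{\Gamma\cap\Pi_i})_{i=1}^3$ is a contraction, and it preserves the norm of $v\mathbf 1_{RT}$. Since $(n+1)^2\Delta/N\to2$, we also have $\|\chi_iv\mathbf 1_{RT}-\chi_iv\mathbf 1_{\Pi_i}\|_2\le Ce^{-p}$.

*Selection.* Each $\Gamma\cap\Pi_i$ is an $(n+1)\times(n+1)$ array, to which we apply $\mathbf B_p\otimes\mathbf B_p$. By Lemma 1, its steering vector with direction $(\psi',\psi'')$ has power at most $Ce^{-p}$ outside $\mathcal S_{2p}(\psi')\times\mathcal S_{2p}(\psi'')$. This set has at most $Cp^4$ ports.

The vector $\chi_iv\mathbf 1_{\Pi_i}$ is a combination of at most $4(r+1)^2$ such steering vectors, with coefficients bounded by $C$. Their directions form at most four clusters of diameter at most $Cp/n$. The set $\mathcal S_{2p}(\psi')$ depends only on the arc of depth $k_0$ containing $\psi'$, whose length exceeds $p/(2n+2)$. So only a bounded number of different selected sets occur.

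Their union over all three corners has at most $Cp^4$ ports. By the triangle inequality, the output on these ports has norm at least $1-Cp^2e^{-p/2}-o(1)$. Take $p=\lceil C\ln(1/\eta)\rceil$. ∎

## Appendix B: Proof of Lemma 5

We begin with two facts that are also used in Appendix C. First, let $f_n$ be the pattern of row $n$, let $A_n\subset\mathbb T^2$ be the set of directions for which port $n$ is selected, and put $\ell_n=\int_{A_n^c}|f_n|^2$. Feasibility gives
$$\sum_n|A_n|\le V,\qquad\sum_n\ell_n\le N\varepsilon.\tag{14}$$

Second, if $g$ is a function on $\mathbb R^2$ for which $g^*(x)=\sup_{\|y-x\|\le1}|g(y)|$ is integrable, then
$$\sup_\psi\sum_{k\in\mathbb Z^2}|g(R(\psi+k))|\le\|g\|_\infty+o(1)\qquad(R\to\infty).\tag{15}$$
Indeed, the sample points are $R$-separated, so at most one has norm less than $R/2$. The others contribute at most $\pi^{-1}\int_{\|x\|\ge R/2-1}g^*$.

Now rescale so that $|K|=1$. Since $V\ge1$, we may assume that $\varepsilon$ is below a small absolute constant. Put $\alpha=\Lambda/4$, and let $t$ be a power of two in $[\varepsilon^{1/2},\varepsilon^{1/4}]$.

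A *cap* is the intersection of $K$ with a half-plane. Bárány and Larman [22] proved that, for small $t$, the union of all caps of area $t$ has area at least $ct\ln(1/t)$. They also proved that this union can be covered by caps of area at most $Ct$ that contain pairwise disjoint convex sets of area at least $ct$. We can therefore choose $q=\lceil c\Lambda\rceil\le e^\alpha$ caps of area at most $Ct$ whose union $E_t$ has area at least $cqt$.

Consider one of these caps. Choose area-preserving affine coordinates in which $K\subset\{x_2\ge0\}$, the cap is $K\cap\{x_2\le y\}$, and $K$ contains $(0,0)$ and $(0,y)$. Let $r$ be the maximum of $|x_1|$ on the cap. The cap contains a triangle of area $ry/2$, so $ry\le Ct$.

If $x\in K$ and $x_2>y$, then $(y/x_2)x$ lies in the cap, so $|x_1|\le rx_2/y$. Hence the functions
$$\lambda_\pm(x)=\tfrac14\big(1+x_2/y\pm x_1/r\big)$$
are nonnegative on $K$, and their sum is at most one on the cap. Apply Lemma 2 to $\lambda_\pm(m/R)$. The density of $\xi$ on $\mathbb R^2$ has maximum $512R^2ry/\alpha^2$. By (15), we may take $H=CR^2t/\alpha^2$ for large $R$.

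Sum (9) over the $q$ caps, and use that each row has norm at most one. With $\theta_n=CR^2t|A_n|/\alpha^2$, we obtain
$$\sum_{m\in RE_t}|B_{n,m}|^2\le qe^\alpha\ell_n+\min\{1,q\Psi(\theta_n)^\alpha\}\le qe^\alpha\ell_n+e\,\Psi(\theta_n).$$
The last step uses $q\le e^\alpha$ and $\alpha\ge1$.

The columns of $\mathbf B$ have norm one, so the left sides sum to at least $cqtR^2$. By (14), the first terms on the right sum to at most $2\varepsilon^{1/4}qtR^2$, which is negligible. Thus
$$\frac1t\sum_n\Psi\big(CR^2t|A_n|/\alpha^2\big)\ge c\Lambda R^2.$$
Sum this over the at least $c\Lambda$ values of $t$. Since $\Psi$ is nondecreasing, (8) gives $\sum_t\Psi(\kappa t)/t\le8\kappa$. By (14), $CR^2V/\alpha^2\ge c\Lambda^2R^2$, and hence $V\ge c\Lambda^4$. ∎

## Appendix C: Proof of Lemma 6

The argument is a duality bound of the kind used for Lebesgue constants of multiple Fourier series; see [23].

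*A test inequality.* Let $g_n(m)$, $m\in\mathbb Z^2$, be the Fourier coefficients of $f_n\mathbf 1_{A_n}$, and put $G(m)=(\sum_n|g_n(m)|^2)^{1/2}$. The columns of $\mathbf B$ have norm one. So the triangle inequality, Parseval's identity and (14) give
$$\sum_m|G(m)-\mathbf 1_{\Omega_R}(m)|^2\le N\varepsilon.$$
Let $w\in C_c^\infty(\mathbb R^2)$ be real. By Poisson summation and (15), the kernel $\sum_mw(m/R)e^{-j2\pi m\cdot\psi}$ is bounded by $R^2(\|\hat w\|_\infty+o(1))$. Write $|g_n(m)|^2$ as an integral over $A_n\times A_n$, and use $(\int_{A_n}|f_n|)^2\le|A_n|$. Summing over $n$ gives
$$\sum_mw(m/R)\,G(m)^2\le R^2\big(\|\hat w\|_\infty+o(1)\big)V.$$
Now substitute $G^2=\mathbf 1_{\Omega_R}+2\cdot\mathbf 1_{\Omega_R}(G-\mathbf 1_{\Omega_R})+(G-\mathbf 1_{\Omega_R})^2$, divide by $R^2$, and let $R\to\infty$:
$$\int_Kw\le V\|\hat w\|_\infty+2\|w\|_2\sqrt{\varepsilon|K|}+\|w\|_\infty\,\varepsilon|K|.\tag{16}$$
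This inequality is invariant under affine changes of variables. By John's theorem, we may assume that $K$ lies between the disks of radii $1$ and $2$ about the origin. We may also assume that $\varepsilon$ is below a small absolute constant, since otherwise $m_K(C\varepsilon)=3$. Put $t=\varepsilon/V$.

*Chords.* Over $[-\frac12,\frac12]$, the lower boundary of $K$ is the graph of a convex function $\varphi\le-\sqrt3/2$ with slopes in $[-4,4]$. Cut this interval from left to right into $n$ intervals $[a_k,a_k+l_k]$, on each of which the area between chord and graph equals $t$, and a last interval on which it is at most $t$.

Let $y_k(x_1)$ be the $k$th chord, $s_k$ its slope and $\delta_k$ its largest vertical distance from the graph. By convexity, $\delta_kl_k/2\le t\le\delta_kl_k$, and also $\delta_k\le4l_k$. So $h_k=2t/l_k$ satisfies $\delta_k\le h_k\le4\sqrt t$. At the right endpoint of the $k$th interval, the left derivative of $\varphi$ is at least $s_k+\delta_k/l_k$. Hence
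$$s_{k'}-s_k\ge t/l_k^2\qquad(k'>k).\tag{17}$$

*The test function.* Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. Fix a real $\sigma\in C_c^\infty(\mathbb R)$ that vanishes on $[-1,0]$ and satisfies $\int_0^\infty\sigma=1$ and $\int\sigma=\int y\,\sigma(y)\,dy=0$. Then $|\hat\sigma(u)|\le C\min\{u^2,u^{-2}\}$. Define $w=\sum_{k=1}^nw_k$, where
$$w_k(x)=\chi\Big(\frac{x_1-a_k}{l_k}\Big)\,\sigma\Big(\frac{x_2-y_k(x_1)}{h_k}\Big).$$
The supports are disjoint, so $\|w\|_\infty\le C$ and $\|w\|_2^2\le Cnt$. The part of the support of $w_k$ below the chord lies outside $K$. Since $t$ is small, the part above the chord lies inside $K$. Therefore $\int_Kw=\sum_kl_kh_k=2nt$.

Next,
$$|\hat w_k(\xi)|=2t\,|\hat\chi(l_k(\xi_1+s_k\xi_2))|\,|\hat\sigma(h_k\xi_2)|,$$
which vanishes if $\xi_2=0$. Otherwise, for each power of two $l$, group the indices with $l\le l_k<2l$ and put $u=t|\xi_2|/l$. Within a group, $h_k|\xi_2|\in(u,2u]$, and by (17) the numbers $l(\xi_1+s_k\xi_2)$ are $u/4$-separated. Since $\hat\chi$ decays rapidly, the group contributes at most
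$$Ct\,(1+1/u)\min\{u^2,u^{-2}\}.$$
Summing over $l$ gives $\|\hat w\|_\infty\le Ct$.

With $\varepsilon=Vt$, inequality (16) now gives $2n\le CV+C\sqrt{nV}$. Hence $n\le CV$.

*The polygon.* Seen from the origin, the graph covers all directions within $\arcsin(1/4)$ of the downward direction. So thirteen rotations of this construction cover the boundary of $K$. The convex hull of all chord endpoints has at most $CV$ vertices and contains the origin. Every point of $K$ outside this hull lies between one of the chords and its arc. The missed area is thus at most $CVt=C\varepsilon$, which proves $m_K(C\varepsilon)\le CV$. ∎
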